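# Learning Any Concept Class with Attribute Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning when each of the $n$ attributes of an example has a cost, and the learner sees only the attributes it pays for. Kaplan, Kushilevitz and Mansour showed how to learn an unknown clause, under a known product distribution, with few mistakes and at nearly the optimal cost of evaluating that clause. We show that few mistakes and nearly optimal cost can be achieved together for every concept class. None of our upper bounds depends on the magnitude of the costs.

**Adversarial online:** For any class of $N$ decision trees and any sequence of $T$ examples labeled by one of them, our learner pays in expectation at most $1+\epsilon$ times what the cheapest correct tree pays, with no additive term. For constant $\epsilon$ it makes $O(n\log N\log(nT))$ mistakes, and this is tight.

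**Distributional online:** Every class $\mathcal F$ can be learned at $1+\epsilon$ times the optimal evaluation cost with $\mathrm{poly}(n,\log|\mathcal F|,1/\epsilon)\log T$ mistakes, under a known arbitrary distribution or an unknown product distribution. The factor $\log T$ is needed already for decision lists.

**Efficient learning:** When both the target and the distribution are unknown, we reduce the problem in polynomial time to an offline optimization problem, losing a factor of $1+\epsilon$ in cost. For clauses this gives the cost ratio $O(\log T)$, which is optimal in polynomial time unless NP = RP.

## 1 Introduction

A clinic wants to learn a diagnostic rule from the patients it treats. For each patient it orders some tests, gives a diagnosis, and later finds out whether it was right. Compare it with a clinic that already knows the correct rule and the best way to sequence the tests. How much more does the first clinic have to spend?

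Kaplan, Kushilevitz and Mansour [11] formalized this question. They showed that the extra spending can be an arbitrarily small fraction, whatever the prices of the tests, if the rule is an OR of tests whose outcomes are independent with known probabilities. Their algorithm discards one variable at a time and relies on the explicit form of the optimal order for a clause. Neither tool is available for richer rules.

The usual remedy for missing information is to observe everything once in a while. It fails here, because one test may cost more than the informed clinic spends on all its patients together. Avoiding expensive tests fails as well, since the correct rule may need them on a few patients whom the learner cannot yet recognize.

We show that the extra spending can nevertheless be an arbitrarily small fraction for every class of rules, even when an adversary chooses the patients. We also determine how many mistakes this requires.

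### 1.1 Our Model and Notation

Inputs are vectors in $\{0,1\}^n$, where $n\ge2$, and attribute $i$ has a known cost $c_i>0$. A *tree* is a decision tree with leaves labeled 0 or 1 that tests no attribute twice on a path. We write $h(x)$ for the output of a tree $h$ on $x$, and $cost(h,x)$ for the total cost of the attributes it tests. For a function $f$ and a distribution $D$, let $\mathrm{OPT}(f,D)$ be the minimum of $E_D[cost(h,x)]$ over all trees that compute $f$. In a product distribution every attribute is 1 with a probability in $(0,1)$.

At step $t$ the learner adaptively observes attributes of an input $x_t$, pays for them, and predicts a label. It is then told the correct label $y_t$, and can observe nothing more about $x_t$. The learner may be randomized. In the *adversarial* model the sequence $(x_t,y_t)$ is arbitrary and fixed in advance. In the *distributional* model the inputs are i.i.d. from $D$ and $y_t=f(x_t)$.

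To *run $h$ with budget $s$* is to follow $h$ as long as the total cost of its path is at most $s$. Attributes that we happen to know already are counted at full cost. The run *halts* if it reaches a leaf, that is, if $cost(h,x)\le s$. It costs at most $\min\{cost(h,x),s\}$, and it observes only attributes of cost at most $s$.

Throughout, $0<\epsilon\le1$. The standard facts that we use are stated in Appendix A.

### 1.2 Our Results

1. **Adversarial online model** (Theorem 3.1). Let $\mathcal H$ be any class of $N$ trees. If $h^*\in\mathcal H$ errs at most $\kappa$ times, where $\kappa$ is given, then our expected cost is at most $1+\epsilon$ times the cost of $h^*$. This holds from the first step on. In $T$ steps we make
$$O\big(n\log(nT/\epsilon)\,(\kappa+\epsilon^{-7}\log N)\big)$$
mistakes. The main tool is a loss bound for the case where mistakes have a known price (Theorem 2.1).

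2. **Distributional online model** (Theorem 4.1). For any class of functions we compete with $\mathrm{OPT}(f,D)$ when $D$ is known, and also when $D$ is an unknown product distribution. The optimal tree may have exponential size. When $D$ is unknown and arbitrary, we compete with the best tree of a given size, or with the best evaluation order.

3. **Lower bounds** (Theorems 5.1 and 5.2). In the adversarial model, any constant cost ratio forces $\Omega(n\log N\log T)$ mistakes. For decision lists, $\Omega(\log T)$ mistakes are needed even under a known distribution, for $T$ up to doubly exponential in $n$. So the mistake bound of [11] for clauses, which is polynomial and independent of $T$, has no general analogue.

4. **Efficient learning** (Theorems 6.1, 6.3 and 6.4). An $\alpha$-approximation algorithm for an offline fitting problem gives an efficient learner with cost ratio $(1+\epsilon)\alpha$ at every step. For an unknown clause under an unknown arbitrary distribution, the best ratio in polynomial time is $\Theta(\log T)$, unless NP = RP.

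The learner of the first two items does not run in polynomial time in general, and by item 4 it cannot unless NP = RP. For trees of depth $d$ it runs in time $n^{O(d)}$. We have not optimized the dependence on $\epsilon$.

### 1.3 Related work

Kaplan et al. [11] treat an unknown target and an unknown distribution separately, in both cases for clauses. For an unknown monotone clause and a known product distribution, they obtain the ratio $1+\epsilon$ with $O(n\epsilon^{-2}\log(n/\delta))$ mistakes, with probability $1-\delta$. In that case their mistake bound is better than ours. For a known clause and an unknown distribution they obtain a ratio close to 4, with an additive term. We know of no earlier guarantee for general unknown targets that is independent of the magnitude of the costs.

Much of the later work concerns a known function. Deshpande, Hellerstein and Kletenik [6] and Blanc, Lange and Tan [3] give offline algorithms, and the latter mention the learning setting of [11] as a direction for further work. Munagala et al. [16] and Streeter and Golovin [18] order the attributes of a known clause on adversarial inputs. Agarwal, Ghuge and Nagarajan [1] learn an unknown product distribution while solving a known probing problem. Harada, Kawase and Sumita [10] obtain regret $\tilde O(\sqrt{nT})$, times the range of the costs, for evaluating any known Boolean function under such a distribution.

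For unknown targets, Greiner, Grove and Roth [9] learn cost-sensitive classifiers from fully observed training examples. Zolghadr et al. [19] study a learner that buys a set of features at each step, and prove additive regret bounds for bounded costs. A regret bound that scales with the largest cost gives no cost ratio until $T$ is large in terms of that cost.

We use several known ideas. From [11] we take the interleaving of evaluation procedures and the observation of attributes in order of cost. We use exponential weights [13], updated on a random subset of the steps as in label efficient prediction [4]. Theorem 2.1 is a small-loss bound in the sense of Lykouris, Sridharan and Tardos [15], for a different kind of feedback. Our timer is related to the restart schedules of Luby, Sinclair and Zuckerman [14] and to the capped runs used in algorithm configuration [12].

**Organization:** Section 2 treats priced mistakes, and Section 3 derives the main theorem. Section 4 applies it to the distributional model. Section 5 contains the lower bounds, and Section 6 deals with efficient learning.

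## 2 Adversarial Online I: Priced Mistakes

In this section a mistake has a known price $\lambda>0$. The *loss* of a step is its cost, plus $\lambda$ if the prediction is wrong. Let $\ell_t(h)$ be the loss of the tree $h$ at step $t$. The labels are arbitrary, and we allow attributes of cost zero. Fix a class $\mathcal H$ of $N\ge2$ trees, and let $\eta=\epsilon/12$.

**Theorem 2.1.** *Let $\nu\ge1$ be an upper bound on the number of attributes with $0<c_i\le\lambda/\eta$. There is a learner TW, and a number $\beta=O(\epsilon^{-7}\log N)$ that depends only on $\epsilon$ and $N$, with the following property. For every sequence, every $h\in\mathcal H$ and every bounded stopping time $\tau$, the expected loss of TW in the first $\tau$ steps is at most*
$$(1+\epsilon)\,E\Big[\sum_{t\le\tau}\ell_t(h)\Big]+\lambda\nu\beta .$$

Observing all attributes of cost at most $s$ reveals what every tree does within budget $s$. We do this on a small fraction of the steps and learn from the truncated losses. The difficulty is in choosing $s$. It must be large enough that most trees halt, and small enough to be paid for by the typical cost of a tree on the current input. That typical cost is unknown, and has to be found at a small fraction of itself. A randomized timer does this for us.

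### 2.1 The Timed Weights algorithm: TW

Let $\Lambda=\lambda/\eta$. We first prune every tree: a node whose test would bring the cost of the path above $\Lambda$ is replaced by the leaf 0. This changes the loss only when the original cost exceeds $\Lambda$, and the new loss is then at most $\Lambda+\lambda=(1+\eta)\Lambda$. So pruning multiplies each loss by at most $1+\eta$. From now on all trees are pruned.

TW keeps a weight for each tree, initially 1. Fix a step $t$, and let $P$ be the distribution proportional to the weights. Write $a(h)=cost(h,x_t)$. For $s\ge0$ define
$$\ell^s(h)=\min\{a(h),s\}+\lambda\cdot\mathbf 1[a(h)\le s,\ h(x_t)\ne y_t],$$
$$\psi(s)=E_{h\sim P}[\ell^s(h)],\qquad q(s)=\Pr_{h\sim P}[a(h)\le s].$$
All three are nondecreasing in $s$, and $\ell^s(h)\le\ell_t(h)\le2\Lambda$. We use the parameters
$$k=2+\Big\lceil\frac2\eta\ln\frac{11}\eta\Big\rceil,\qquad b_j=\frac{2kj^3}{\eta},\qquad\gamma=\frac{\eta}{96\,k\,b_1\nu}.$$

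**The timer.** For $j=1,\dots,J=\lceil\log_2(t+1)\rceil$, draw a group of $jk$ independent trees from $P$. Let $V_j$ be the $j$-th largest value of $a$ in group $j$, and let
$$U=\min_j b_jV_j .$$
To run the timer we increase a clock $s$ from 0, and give each tree of group $j$ the budget $s/b_j$. The timer rings when, for some $j$, all but at most $j-1$ trees of group $j$ have halted. This happens exactly at $s=U$. Running the timer up to clock $s$ costs at most $\sum_j jk\,s/b_j\le\eta s$.

**Prediction.** Draw $h_1\sim P$, and run it alongside the timer, with budget equal to the clock. If $a(h_1)\le U$, stop when $h_1$ halts and use its output. Otherwise the timer rings first, and we learn $U$. We then draw $h_2,h_3,\dots$ from $P$, run each with budget $U$, and use the output of the first one that halts.

**Exploration.** Let $Q$ be the least $s\ge0$ with $q(s)\ge1-\frac1{24k}$, and let $Z=\max\{U,Q\}$. With probability $\gamma$, independently of everything else, TW does the following before it announces its prediction. It runs the timer until it rings, finds $Q$, and observes all attributes of cost at most $\min\{Z,\Lambda\}$. When the label arrives it knows $\ell^Z(h)$ for every $h$, and it multiplies the weight of $h$ by $\exp(-\eta\,\ell^Z(h)/(2\Lambda))$. On the other steps the weights do not change.

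To find $Q$, we observe attributes in order of increasing cost. Before observing one of cost $c$, we know which trees have $a(h)<c$, and we know their costs. If their probability is at least $1-\frac1{24k}$ then we know $Q$ and stop. Otherwise $Q\ge c$. Hence all of the exploration, including the timer, observes only attributes of cost at most $\min\{Z,\Lambda\}$. It therefore costs at most $\nu Z$.

### 2.2 The analysis of TW

In the next two lemmas we condition on the steps before $t$. Let $\Psi_t=E[\psi(Z)]$, where the expectation is over the timer. The first lemma says that the timer rings neither too early nor too late.

**Lemma 2.2.** *We have (1) $E[1/q(U)]\le1+2\eta$, and (2) $E[Z]\le96\,k\,b_1\Psi_t+b_1\Lambda(t+1)^{-3}$.*

*Proof.* For (1), let $0<r<1$. Since $b_j\ge1$, if $q(U)\le r$ then $q(V_j)\le r$ for some $j$. In that case at least $j(k-1)$ trees $g$ of group $j$ satisfy $q(a(g))\le r$. A random tree does so with probability at most $r$, because $q$ is the distribution function of $a$. Hence
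$$\Pr[q(U)\le r]\le\sum_j\binom{jk}{j}r^{j(k-1)}\le\sum_j\big(ek\,r^{k-1}\big)^j .$$
It follows that $\Pr[q(U)\le r]\le2ek\,r^{k-1}$; this is trivial when $ek\,r^{k-1}>1/2$. Therefore
$$E[1/q(U)]\le1+\eta+\int_{1+\eta}^\infty2ek\,v^{1-k}\,dv\le1+\eta+11(1+\eta)^{2-k}\le1+2\eta,$$
where we used $k\ge4$ and $1+\eta\ge e^{\eta/2}$.

For (2), the event $V_j>Q$ requires $j$ trees of group $j$ to cost more than $Q$. Its probability is at most $\binom{jk}{j}(24k)^{-j}\le8^{-j}$. Thus $j$ is the first index with $V_j\le Q$ with probability at most $8^{1-j}$, and in that case $U\le b_jQ$. With probability at most $8^{-J}$ there is no such index, and still $U\le b_1\Lambda$. Since $\sum_j j^38^{1-j}<3$, we get
$$E[Z]\le Q+E[U]\le4b_1Q+b_1\Lambda(t+1)^{-3}.$$
By the minimality of $Q$, a random tree has $a(h)\ge Q$ with probability at least $\frac1{24k}$. So $Q\le24k\,\psi(Q)\le24k\,\Psi_t$. □

**Lemma 2.3.** *The expected loss of TW at step $t$ is at most $(1+\eta)^4\Psi_t+\lambda(t+1)^{-3}$.*

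*Proof.* Condition on the timer. The tree $h_i$ is run with probability $(1-q(U))^{i-1}$. If it is run, its cost and its possible mistake contribute at most $\ell^U(h_i)$. So these trees contribute at most $\psi(U)/q(U)$ in expectation. During the prediction the timer costs at most $\eta\min\{a(h_1),U\}$, which has expectation at most $\eta\,\psi(U)$.

Now $\psi$ is nondecreasing and $1/q$ is nonincreasing, so $\psi(U)$ and $1/q(U)$ have nonpositive covariance. By Lemma 2.2(1), the expected loss of the prediction is at most
$$(1+\eta)\,E[\psi(U)]\,E[1/q(U)]\le(1+\eta)(1+2\eta)\Psi_t .$$
By Lemma 2.2(2), the exploration has expected cost at most $\gamma\nu E[Z]\le\eta\Psi_t+\lambda(t+1)^{-3}$. Finally, $(1+\eta)(1+2\eta)+\eta\le(1+\eta)^4$. □

**Lemma 2.4.** *For every pruned tree $h$,*
$$E\Big[\sum_{t\le\tau}\Psi_t\Big]\le(1+\eta)\,E\Big[\sum_{t\le\tau}\ell_t(h)\Big]+\frac{4\lambda\ln N}{\eta^2\gamma}.$$

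*Proof.* Let $I_t$ indicate that TW explores at step $t$, and let $\psi_t,Z_t$ be the $\psi,Z$ of that step. For $z\in[0,1]$ we have $e^{-\eta z}\le1-\frac{\eta z}{1+\eta}$. So step $t$ multiplies the total weight by at most $\exp\big(-\frac{\eta}{1+\eta}\cdot\frac{I_t\psi_t(Z_t)}{2\Lambda}\big)$. It multiplies the weight of $h$ by at least $\exp\big(-\eta I_t\ell_t(h)/(2\Lambda)\big)$. Comparing the two weights after step $\tau$ gives
$$\sum_{t\le\tau}I_t\psi_t(Z_t)\le(1+\eta)\sum_{t\le\tau}I_t\ell_t(h)+\frac{4\Lambda\ln N}{\eta}.$$
The event $\tau\ge t$ is determined before step $t$, and $I_t$ is independent of the past and of the timer. Take expectations and divide by $\gamma$. □

*Proof of Theorem 2.1.* Sum Lemma 2.3 over $t\le\tau$, apply Lemma 2.4, and account for the pruning. The loss of $h$ is multiplied by $(1+\eta)^6\le e^{\epsilon/2}\le1+\epsilon$. Since $1/\gamma=192k^2\nu/\eta^2$, the additive term is $O(\lambda\nu k^2\eta^{-4}\ln N)$, and $k^2=O(\eta^{-3})$. □

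## 3 Adversarial Online II: Nearly Optimal Cost

We now remove both the price and the additive term.

**Theorem 3.1.** *For every class $\mathcal H$ of $N\ge2$ trees, all positive costs and every $\kappa\ge0$, there is a learner with the following property. For every sequence, every $T$, and every $h^*\in\mathcal H$ that errs at most $\kappa$ times in the first $T$ steps:*

1. *The expected cost of the learner in these steps is at most $(1+\epsilon)\sum_{t\le T}cost(h^*,x_t)$.*
2. *With probability 1, it makes $O\big(n\log(nT/\epsilon)\,(\kappa+\epsilon^{-7}\log N)\big)$ mistakes in these steps.*

Theorem 2.1 bounds the sum of the cost and the priced mistakes. So a learner that makes many more mistakes than $h^*$ is also paying less than $1+\epsilon$ times the cost of $h^*$. We double the price whenever this saving is enough to cover the next additive term. To keep the number of doublings independent of the costs, we skip the prices that are far from every $c_i$.

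### 3.1 The algorithm

Assume first that an upper bound $T$ on the number of steps is known. For an integer $j$, call attribute $i$ *negligible* at $j$ if $c_i\le2^j/(nT)$, *out of reach* if $c_i>2^j/\eta$, and *active* otherwise. Let $\nu_j$ be the number of active attributes. Attribute $i$ is active exactly when $\eta c_i\le2^j<nTc_i$. This holds for at least one $j$, and
$$\sum_j\nu_j\le S:=n\big(1+\log_2(nT/\eta)\big).$$
Define
$$R_j=1+2\kappa+\nu_j\beta,\qquad\Phi_j=2^jR_j,\qquad\Phi_{-\infty}=0 .$$

Partition the integers into *stages*. Each $j$ with $\nu_j>0$ is a *priced* stage $[j,j]$. Each maximal interval $[j,j']$ on which $\nu$ vanishes is a *free* stage. In a free stage, every attribute is either negligible throughout or out of reach throughout. There are at most $2S+1$ stages. The first is free and has no negligible attribute. The last is free and has only negligible attributes.

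The learner goes through the stages in increasing order. At every step it observes all attributes that are negligible in the current stage. Over a whole stage $[j,j']$ this costs at most $2^j$, and in the first stage it costs nothing.

- In a priced stage $[j,j]$, it runs a fresh copy of TW with $\lambda=2^j$ and $\nu=\nu_j$, treating the negligible attributes as having cost zero. The stage is *completed* after $\lceil2R_{j+1}\rceil$ mistakes.
- In a free stage $[j,j']$, it observes nothing else, and runs a fresh copy of Weighted Majority on $\mathcal H$. A tree votes for its output, or votes 0 if it asks for an attribute that is out of reach. The stage is completed after $\lceil3(\kappa+\log_2N+R_{j'+1})\rceil$ mistakes. The last stage is never completed.

### 3.2 The analysis

Fix a number of steps, at most $T$, and a tree $h^*$ that errs at most $\kappa$ times in them. For a given stage, let $C$ and $C^*$ be the costs of the learner and of $h^*$ on those steps that belong to the stage.

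**Lemma 3.2.** *For every stage $[j,j']$,*
$$E[C-(1+\epsilon)C^*]\le\Phi_j\Pr[\text{the stage starts}]-\Phi_{j'+1}\Pr[\text{it is completed}],$$
*where the last term is zero for the last stage.*

*Proof.* Condition on the history up to the start of the stage.

Suppose the stage is priced, and let $M$ be the number of mistakes in it. The end of the stage is a stopping time, and setting costs to zero only lowers the loss of $h^*$. Adding the cost of the negligible attributes to the bound of Theorem 2.1, we get
$$E[C+2^jM]\le2^j+(1+\epsilon)\big(E[C^*]+2^j\kappa\big)+2^j\nu_j\beta\le(1+\epsilon)E[C^*]+\Phi_j .$$
If the stage is completed then $2^jM\ge\Phi_{j+1}$, which gives the claim.

Suppose the stage is free. Then $C\le\Phi_j$. If the stage is completed then, by Theorem A.1, the vote of $h^*$ was wrong at least $\kappa+R_{j'+1}$ times. So on at least $R_{j'+1}$ steps $h^*$ tested an attribute that is out of reach. Such an attribute costs more than $2^{j'}/\eta>2^{j'+1}$. Hence $C^*\ge\Phi_{j'+1}$. □

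*Proof of Theorem 3.1.* A stage starts only if the previous one is completed, and $\Phi_{-\infty}=0$. So the right-hand sides in Lemma 3.2 sum to at most zero, which proves part 1.

By Theorem A.1, the last stage has at most $3(\kappa+\log_2N)$ mistakes. Every other stage $[j,j']$ has at most $3(\kappa+\log_2N+R_{j'+1})+1$. The indices $j'+1$ are distinct, so the total is $O(S(\kappa+\log N+\beta))$. This proves part 2.

If no bound on the number of steps is known, restart the learner on consecutive periods of lengths $T_0=\lceil n/\epsilon\rceil$ and $T_{r+1}=T_r^2$. Part 1 has no additive term, so it holds for the union of the periods. The mistake bound of period $r$ is proportional to $\log T_r$. Over the periods that start by step $T$, these logarithms sum to $O(\log(nT/\epsilon))$. □

**Remark.** Let $\mathcal H$ consist of all trees of depth at most $d$, so that $\log N=O(2^d\log n)$. The truncated loss of a tree, and its vote, depend only on the node where its run ends, that is, on the path to the node and the label of the node. So the weight of a tree is a product over its nodes of factors indexed by path and label. There are $n^{O(d)}$ possible paths. Dynamic programming over them computes the total weight below each path, and this suffices for sampling from $P$, computing $q$, and taking a weighted vote. Each step thus takes an expected $n^{O(d)}\mathrm{poly}(1/\epsilon,\log t)$ arithmetic operations. For $d=O(\log n)$ this is the running time of the algorithm of Ehrenfeucht and Haussler [7], which ignores costs.

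## 4 Online Distribution Model I: Arbitrary Classes

Theorem 3.1 holds for every sequence, and hence for random ones. What remains is to find a small class of trees that contains a nearly optimal one.

**Theorem 4.1.** *Let $\mathcal F$ be any class of at least two functions, and let $f\in\mathcal F$ be unknown. In each of the following settings there is a learner that, for every $T$, has expected total cost at most $(1+\epsilon)T\cdot W$ and makes $O(\epsilon^{-7}n\,d\log(nT/\epsilon))$ mistakes.*

1. *$D$ is arbitrary and known. Here $W=\mathrm{OPT}(f,D)$ and $d=\log|\mathcal F|$.*
2. *$D$ is an unknown product distribution. Here $W=\mathrm{OPT}(f,D)$ and $d=\log|\mathcal F|+n^2+n\log(1/\epsilon)$.*
3. *$D$ is arbitrary and unknown. Here $W$ is the least expected cost of a tree for $f$ with at most $s$ leaves, and $d=s\log n$. Alternatively, $W$ is the expected cost of the best permutation of the attributes (a leveled tree for $f$, in the sense of [11]), and $d=\log|\mathcal F|+n\log n$.*

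Part 2 needs the following lemma. Simply rounding the probabilities is not enough, since an event of tiny probability may carry most of the cost.

**Lemma 4.2.** *For any costs there is a set $\mathcal P$ of $2^{O(n^2+n\log(1/\epsilon))}$ product distributions with the following property. For every product distribution $D$ there is a $D'\in\mathcal P$ such that, for every $f$, an optimal tree for $f$ under $D'$ has expected cost at most $(1+\epsilon)\mathrm{OPT}(f,D)$ under $D$.*

*Proof.* Let $\eta=\epsilon/12$. Give each pair $e=(i,x)$ the weight $w_e=c_iD(x)$. The expected cost of a tree is the total weight of the pairs that it *uses*, meaning that it tests $i$ on $x$. Let $m_0$ be the least integer with $(1+\eta)^{-m_0}\le\eta/(n2^n)$. Consider all comparisons
$$w_e\le(1+\eta)^{-m}w_{e'},\qquad0\le m\le m_0 .$$
There are $M=2^{O(n)}\eta^{-O(1)}$ of them. After taking logarithms, each is an affine inequality in the $n$ numbers $\ln\frac{p_i}{1-p_i}$, where $p_i=\Pr_D[x_i=1]$. So together they have at most $\sum_{i\le n}\binom Mi\le(M+1)^n$ possible outcomes. Let $\mathcal P$ contain one distribution for each outcome, and let $D'$ have the same outcome as $D$.

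Let $h$ and $h'$ be optimal trees for $f$ under $D$ and $D'$. We may assume that $f$ is not constant. Let $e^*$ be the heaviest pair under $D$ that one of the two trees uses. It is also a heaviest such pair under $D'$. Under each distribution, scale the weights so that $e^*$ has weight 1. The two scaled weights of a used pair are then within a factor $1+\eta$ of each other, or both are at most $\eta/(n2^n)$.

Let $u,v$ be the scaled costs of $h',h$ under $D$, and let $u',v'$ be their scaled costs under $D'$. Then $u'\le v'$, and so
$$u\le(1+\eta)u'+\eta\le(1+\eta)v'+\eta\le(1+\eta)^2v+3\eta .$$
Also $u=\max\{u,v\}\ge1$. Hence $(1-3\eta)u\le(1+\eta)^2v$, which gives $u\le(1+\epsilon)v$. □

*Proof of Theorem 4.1.* Apply Theorem 3.1 with $\kappa=0$, and take expectations over the inputs. For part 1, let $\mathcal H$ contain one optimal tree for each function in $\mathcal F$. For part 2, let it contain one for each function in $\mathcal F$ and each distribution in $\mathcal P$, and use $\epsilon/3$ in both Theorem 3.1 and Lemma 4.2. For part 3, there are at most $(n+2)^{2s}$ trees with at most $s$ leaves, and there are $|\mathcal F|\,n!$ pairs of a function and a permutation. □

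## 5 Lower Bounds

Both lower bounds use a class whose members differ in how often they need an expensive attribute. As long as a frugal member fits the data, the learner must also be frugal, and so it misses rare positive examples. Fix an integer $K\ge1$, and let $B=8K$.

The first theorem shows that Theorem 3.1 is tight for constant $\epsilon$ and $\kappa=0$.

**Theorem 5.1.** *Suppose that $T\ge(Bnd)^2$, $\ n\log_2T\le2^d$ and $nd\log_2T\le2^{n/2}$. There are costs and a class $\mathcal H$ of at most $4^d$ trees for which the following holds. Suppose that, on every sequence of at most $T$ examples labeled correctly by some $h\in\mathcal H$, a learner pays in expectation at most $K$ times the cost of $h$. Then on some such sequence its expected number of mistakes is $\Omega\big(nd\log T/(K\log B)\big)$.*

*Proof.* Let $r=\lfloor n/2\rfloor$ and $L=\lfloor\log_B(T/(nd))\rfloor\ge\frac12\log_BT$. There are $r$ attributes $z_1,\dots,z_r$, where $z_i$ costs $B^{(i-1)L}$. The other attributes cost $1/(nT)$ each, and they encode an *address* $(i,l,a)\in[r]\times[L]\times[d]$. The $d$ addresses with given $i$ and $l$ form *block* $j=(i-1)L+l$.

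For each block $j$ and each $A\subseteq[d]$ we define a tree $h_{j,A}$. It first reads the address $(i,l,a)$. If the address is in a block before $j$, or it is in block $j$ and $a\in A$, the tree tests $z_i$ and outputs it. Otherwise it outputs 0. There are $rL2^d\le4^d$ such trees.

The sequence is random, and it presents the blocks in order. Each address $(i,l,a)$ appears $B^l$ times, so the length is at most $2rdB^L\le T$. At each appearance, $z_i=1$ independently with probability $B^{-l-1}$, the other $z$'s are 0, and the label is $z_i$. Testing $z_i$ on all appearances of one address in block $j$ costs $B^j$.

Fix a block $j$, with parameters $i$ and $l$. Let $A$ be the set of $a$ for which $(i,l,a)$ received the label 1 at least once. Then $E|A|\le d/B$. The tree $h_{j,A}$ is correct up to the end of block $j$, and its expected cost up to that point is at most
$$1+d\sum_{j'=1}^{j-1}B^{j'}+B^j\,E|A|\le3dB^{j-1}.$$
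So the learner pays at most $3KdB^{j-1}\le dB^j/2$ in expectation. Hence, in expectation, it leaves $z_i$ unobserved on at least half of the $dB^l$ steps of the block. On such a step its prediction is independent of $z_i$, and is wrong with probability at least $B^{-l-1}$.

Thus each of the $rL$ blocks contributes at least $d/(2B)$ expected mistakes. The whole sequence is labeled correctly by $h_{rL,[d]}$, and the theorem follows by averaging. □

The dependence on $T$ remains when the distribution is known.

**Theorem 5.2.** *For every $L\le2^{n-1}$ there are costs, a distribution $D$ and decision lists $f_0,\dots,f_L$ for which the following holds. Suppose that, for every target $f_j$ and every $t$, a learner pays in expectation at most $Kt\cdot\mathrm{OPT}(f_j,D)$ in the first $t$ steps. Then on the target $f_L$ it makes at least $L/16$ expected mistakes in the first $B^{2L}$ steps.*

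*Proof.* Let $p_l=B^l/\sum_{i=1}^LB^i$ for $0\le l\le L$. One attribute $z$ has cost 1. The others have total cost $p_0$, and they encode in binary an address in $[L]$. Under $D$ the address is $l$ with probability $p_l$. The event that the address is $l$ and $z=1$ has probability $\rho_l=B^{-L-l}/4$, which is at most $p_l/2$.

Let $f_j$ be 1 when $z=1$ and the address is at most $j$. This is a decision list: output 0 if $z=0$, and otherwise compare the address with $j$, starting from the most significant bit. By reading the address first we get
$$\mathrm{OPT}(f_{l-1},D)\le p_0+\dots+p_{l-1}\le2p_l/B .$$

Fix $l\in[L]$, and let $t_l=1/(4\rho_l)\le B^{2L}$. Let $G_t$ be the event that no example before step $t$ has $z=1$ and an address of at least $l$. For $t\le t_l$ we have $\Pr[G_t]\ge1-2\rho_lt_l=1/2$. Let $r_t$ be the probability that $G_t$ holds and the learner observes $z$ at step $t$, given that $x_t$ has address $l$. On $G_t$ the targets $f_{l-1}$ and $f_L$ have produced the same labels, so $r_t$ is the same for both.

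The cost bound for $f_{l-1}$ gives $p_l\sum_{t\le t_l}r_t\le Kt_l\cdot2p_l/B$, that is, $\sum_{t\le t_l}r_t\le t_l/4$. For the target $f_L$, a prediction on address $l$ that is made without observing $z$ is wrong with probability at least $\rho_l/p_l$. So the expected number of mistakes on address $l$ is at least
$$\rho_l\sum_{t\le t_l}\Big(\frac12-r_t\Big)\ge\frac{\rho_lt_l}4=\frac1{16}.$$
Summing over $l$ proves the theorem. □

## 6 Online Distribution Model II: Efficient Learning

In this section both the target and the distribution are unknown. We reduce learning to the following offline problem.

A *partial example* is a labeled input in which some attributes are hidden. A tree that is run on it is *stopped* at the first hidden attribute that it requests. Its *charge* is the total cost of the attributes it requests, including that one. It *errs* if it reaches a leaf with the wrong label.

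Let $\mathcal H^*$ and $\mathcal H$ be classes of trees, and let $\alpha(m)$ be nondecreasing. An *$\alpha$-fitter* receives $m$ partial examples and returns a tree in $\mathcal H$. Whenever $x_1,\dots,x_m$ are completions of the examples and $h^*\in\mathcal H^*$ labels them correctly, the returned tree must err on none of the examples, and its total charge must be at most $\alpha(m)\sum_s cost(h^*,x_s)$.

**Theorem 6.1.** *Given an $\alpha$-fitter, there is a learner with the following property. For every distribution $D$ and every target $h^*\in\mathcal H^*$, its expected cost at each step $t$ is at most $(1+\epsilon)\,\alpha(t)\,E_D[cost(h^*,x)]$. Its expected number of mistakes in $T\ge2$ steps is*
$$O\big(n^5\epsilon^{-4}\log(n|\mathcal H|T/\epsilon)\log T\big).$$
*It runs in polynomial time if the fitter does and the trees it returns can be followed in polynomial time.*

### 6.1 The reduction

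Let $\eta=\epsilon/8$ and $W=E_D[cost(h^*,x)]$. For a function $u:\{0,1\}^n\to[0,\infty)$, to *mask $x$ at $u$* is to hide the attributes that cost more than $u(x)$.

A *fit of size $m$ at $u$* is the following procedure. Take $m$ fresh examples masked at $u$, and let $h$ be the answer of the fitter. Let $r=\lceil64\eta^{-2}\ln(n|\mathcal H|m/\eta)\rceil$. *Drop* each attribute that $h$ requests on fewer than $r$ of these examples, by replacing the nodes that test it with the leaf 0. The result is a tree $g$. Dropping protects us from expensive attributes whose frequency the sample underestimates.

**Lemma 6.2.** *Let $x\sim D$ be a fresh input masked at $u$. Over the sample and $x$, the expected charge of $g$ is at most $(1+2\eta)\alpha(m)W$, and $g$ errs with probability $O(nr/m)$.*

*Proof.* For $h\in\mathcal H$, let $p(h,i)$ be the probability that $h$ requests attribute $i$ on a masked input. Let $m(h,i)$ be the number of sample examples on which it does so. Call the sample *bad* if for some $h$ and $i$,
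$$m\,p(h,i)>(1+\eta)\max\{m(h,i),r\}.$$

We claim that the sample is bad with probability at most $\eta/m$, even after conditioning on any one of its examples. Fix $h$ and $i$ with $\mu=m\,p(h,i)>r$. The other $m-1$ examples contribute to $m(h,i)$ a binomial count with mean $\mu'\ge\mu-1\ge r/2$. For the inequality to hold, this count must be below $\mu/(1+\eta)\le(1-\eta/4)\mu'$. By Theorem A.2 this has probability at most $e^{-\eta^2r/64}$, and the claim follows from the union bound.

Now let $h$ be the fitter's answer, and let $X=\sum_s cost(h^*,x_s)$. Then $\sum_ic_i\,m(h,i)\le\alpha(m)X$. Given the sample, the expected charge of $g$ is at most $\sum c_i\,p(h,i)$, where the sum is over the attributes that were not dropped. If the sample is not bad, this is at most $(1+\eta)\alpha(m)X/m$. In any case it is at most $\alpha(m)X$, since each of these attributes has $m(h,i)\ge1$. By the claim,
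$$E[X\cdot\mathbf 1_{\rm bad}]=\sum_sE\big[cost(h^*,x_s)\Pr[\text{bad}\mid x_s]\big]\le\eta W .$$
Together with $E[X]=mW$, this gives the bound on the charge.

The tree $g$ errs only if $h$ errs or $h$ requests a dropped attribute. Since $h$ errs on no sample example, its error probability exceeds $\delta$ with probability at most $|\mathcal H|e^{-\delta m}$. Its expected error is therefore at most $(1+\ln|\mathcal H|)/m$. Unless the sample is bad, each dropped attribute is requested with probability at most $2r/m$. □

A fitted tree may be stopped on many inputs, and the lemma says nothing about its output there. We therefore fit a chain of trees, each of which sees more than the one before.

The learner works in *epochs*, with $m=1,2,4,\dots$. An epoch makes $n+2$ fits of size $m$. Let $u_0=0$. For $j=1,\dots,n+1$, let $g_j$ be a fit at $u_{j-1}$, and define
$$u_j(x)=u_{j-1}(x)+\big(\text{the charge of }g_j\text{ on }x\text{ masked at }u_{j-1}\big).$$
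Running $g_1,\dots,g_j$ in turn, each under its own mask, computes $u_j(x)$. It costs at most $u_j(x)$, and it observes only attributes of cost at most $u_j(x)$.

If $g_j$ is stopped at an attribute, that attribute is not hidden at $u_j$ or at any later mask. So at most $n$ of the $n+1$ trees are stopped. The *output of the chain* is that of the first $g_j$ that reaches a leaf.

The last fit of the epoch, $g$, is made at $u_{n+1}/\eta$. The *predictor* of the epoch increases a clock $s$. It runs $g$ with budget $s$, and it advances the chain as long as the chain's total charge is at most $\eta s$. If $cost(g,x)\le u_{n+1}(x)/\eta$ then $g$ finishes first, and its output is used. Otherwise the chain finishes first, and its output is used.

At each step the learner uses the predictor of the previous epoch; in the first epoch it predicts 0. In addition, with probability $\gamma=\eta^2/(4n^2)$, it collects the current example for the fit in progress. To do so it computes the relevant mask $u(x)$ and observes every attribute of cost at most $u(x)$. This costs at most $n\,u(x)$.

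*Proof of Theorem 6.1.* The schedule of the fits depends only on the collection coins. Given these coins, the collected inputs are independent draws from $D$. So Lemma 6.2 applies to each fit, conditioned on the earlier ones. Every fit that is finished before step $t$ has $m\le t$.

The predictor pays at most $(1+\eta)\min\{cost(g,x),\,u_{n+1}(x)/\eta\}$. This minimum is at most the charge of $g$ on the masked input, because a stopped run is charged more than $u_{n+1}(x)/\eta$. So the predictor's expected cost is at most $(1+\eta)(1+2\eta)\alpha(t)W$.

Each mask has expectation at most $(n+1)(1+2\eta)\alpha(t)W/\eta$. So collecting adds at most $\eta\,\alpha(t)W$ to the expected cost of the step. The sum of the two costs is at most $(1+\epsilon)\alpha(t)W$.

The predictor is wrong only if one of its $n+2$ trees errs under its own mask. Thus each step of the epoch with parameter $m\ge2$ is a mistake with probability $O(n^2r/m)$. The epoch has expected length $(n+2)m/\gamma$, so it contributes $O(n^3r/\gamma)$ expected mistakes. The same bound holds for the first epoch. Only epochs with $m\le2T$ can start by step $T$, and the theorem follows. □

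### 6.2 Clauses

Let $\mathcal H^*=\mathcal H$ be the class of trees that test the variables of a monotone clause in a fixed order, until one of them is 1. Then $\log|\mathcal H|=O(n\log n)$.

**Theorem 6.3.** *An unknown monotone clause can be learned in polynomial time, under an unknown arbitrary distribution, with $\mathrm{poly}(n,1/\epsilon)\log^2T$ expected mistakes. The expected cost at step $t$ is at most $(1+\epsilon)\max\{4,1+\ln t\}$ times that of the best order of the variables of the clause.*

*Proof.* By Theorem 6.1 it suffices to give a fitter. Fill in each hidden attribute with the label of its example. Let $A$ be the set of attributes that are 0 in all the filled negative examples. Cover the filled positive examples by attributes of $A$ using the greedy rule, and return the chosen attributes in the order of their choice.

Suppose that $h^*$ is correct on some completion. Then its variables belong to $A$, it is correct on the filled examples, and it costs no more on them than on the completion. In particular the greedy rule finds a cover. The returned tree is correct on the filled examples, so it errs on no partial example. Its charge on a partial example is at most its cost on the filled one.

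By Theorem A.3, on the positive examples it pays in total at most 4 times what $h^*$ pays. On each negative example both trees test all their variables, so it pays at most $1+\ln m$ times what $h^*$ pays. □

The logarithm cannot be removed in polynomial time.

**Theorem 6.4.** *Unless NP = RP, no polynomial time learner for monotone clauses makes $\mathrm{poly}(n,\log T)$ expected mistakes and pays in expectation at most $\alpha(T)\cdot T\cdot\mathrm{OPT}(f,D)$ in $T$ steps, with $\alpha(T)=o(\log T)$. This holds even for unit costs and an explicitly given distribution.*

*Proof.* Take a set cover instance with $n$ sets and $M$ elements, whose minimum cover has size $k$. Represent each element by the vector in $\{0,1\}^n$ that indicates the sets containing it. Let $D$ give probability $1/2$ to the zero vector, and divide the rest equally among the elements. The clause $f$ of a minimum cover is 1 on every element, so we can generate labeled examples without knowing $f$. Also $\mathrm{OPT}(f,D)\le k$.

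Choose $T=\mathrm{poly}(n,M)$ so that the expected number of mistakes is at most $T/(20M)$. Simulate the learner up to a uniformly random step, and fix its coins for that step. Let $I$ be the set of attributes that it would observe on the zero vector. Then $E|I|\le2\alpha(T)k$.

If $I$ is not a cover, the learner gives the same answer on the zero vector and on some element, so it errs with probability at least $1/(2M)$. Hence $I$ fails to be a cover with probability at most $1/10$. By Markov's inequality, with probability at least $2/5$ the set $I$ is a cover of size at most $4\alpha(T)k=o(\log(n+M))\cdot k$. By Theorem A.4 this implies NP = RP. □

**Remark.** A remark at the end of [11] announces the ratio 4 for an unknown clause under a general distribution, without discussing running time. Theorem 4.1 attains the ratio $1+\epsilon$ in that setting, while Theorem 6.4 shows that a constant ratio in our sense is out of reach in polynomial time.

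## A Standard bounds

**Theorem A.1** ([13]). *The deterministic Weighted Majority algorithm sees the binary votes of $N$ experts before each prediction. At any time, if some expert has voted wrongly at most $m$ times, the algorithm has made at most $3(m+\log_2N)$ mistakes.*

**Theorem A.2** ([2]). *If $Y$ is binomial with mean $\mu$ and $0<\delta\le1$, then $\Pr[Y\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$.*

**Theorem A.3** ([5]; [8], [11, Theorem 2.3]). *Consider sets with costs that together cover at most $m$ elements. The greedy rule repeatedly picks a set with the least cost per newly covered element. The total cost of its cover is at most $1+\ln m$ times the minimum. If each element is charged the cost of all sets up to and including the first one that covers it, then the sum of the charges in the greedy order is at most 4 times the minimum over all orders.*

**Theorem A.4** ([17]). *For some constant $c>0$, it is NP-hard to approximate minimum set cover, with $n$ sets and $M$ elements, within a factor of $c\log(n+M)$.*
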